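# The Computational Threshold of Map Synchronization on Every Observation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Map synchronization turns noisy maps between pairs of objects into consistent maps across a whole collection. In this paper, we determine how much noise an efficient method tolerates on an arbitrary fixed observation graph, for an arbitrary number $m$ of points per object. For every graph $\mathcal G$ on $n$ objects and every budget $D$, we define a threshold $p_D(\mathcal G)$ by an explicit subgraph-counting formula. If input maps are correct with probability above this threshold, an algorithm (PatternSync) recovers all maps in time $n^{O(D)}\mathrm{poly}(m)$. Below it, every estimator of degree $D$ fails. The two bounds match up to a factor $\mathrm{poly}(D,\ln n)$ on each individual graph, and for each individual pair of objects. Evaluating the formula shows that, among well-connected graphs of degree $d$, the spectral rate $d^{-1/2}$ is the threshold on every graph when $m!\le d$, and on none when $m!\ge n^{1+\epsilon}$. Random graphs are the hardest instances, and certain graphs with vanishing spectral gap are the easiest.

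## 1 Introduction

Correspondences computed separately for pairs of images or shapes are often wrong. Map synchronization repairs them by exploiting the consistency of the true maps along cycles. The standard tools are spectral methods [1, 2], convex relaxations [3, 4] and cycle statistics [5, 6]. Shen, Huang, Srebro and Sanghavi [1] argued that the observation graph should be treated as fixed, since in applications it is built from object similarities. Suppose each input map is correct with probability $p$. They proved that NormSpecSync recovers all maps if $p\gtrsim\sqrt n\ln^3n/d_{\min}$, provided the graph is dense, has average degree $O(d_{\min})$, and is a strong expander. This is near-optimal on the clique for fixed $m$. It leaves open how small $p$ can be on a given graph.

Other work addresses parts of this question. Sharper guarantees are known on cliques [7] and random graphs [8], and [9] gives information-theoretic bounds on general graphs. Computational limits have been studied through low-degree estimators [10, 11], including for synchronization with all pairs observed [12, 13]. The closest results concern the stochastic block model with many communities. Chin, Mossel, Sohn and Wein [14] showed that the spectral threshold can be beaten there, and Carpentier, Giraud and Verzelen [15] located the new threshold using motif counts and low-degree bounds. Our exponents for cliques and random graphs are the analogues of theirs. Those models are invariant under relabeling the vertices, whereas a fixed graph can mix bottlenecks, dense regions and sparse regions.

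We give matching upper and lower bounds for every graph and every $m$. The algorithm repeatedly finds a small rooted pattern with enough copies, decodes the maps between its roots, and merges the roots. We show that when it stops, low-degree estimators cannot continue either, even if they are handed everything it has recovered. To our knowledge, no graph-by-graph characterization of this kind was known.

Several ideas are borrowed. The formula is in the spirit of expectation thresholds [16], and passing to a spread family follows [17]. Averaging over paths and centered motifs appears in [18, 15]. The lower bound uses the dual formulation of Sohn and Wein [11]. Its new ingredient is a certificate whose cost matches the variance of the algorithm pattern by pattern.

## 2 Algorithm

Section 2.1 fixes the notation. Section 2.2 defines the threshold and presents PatternSync.

### 2.1 Problem Setup

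There are $n\ge2$ objects with $m\ge2$ points each. Let $\mathcal P_m$ be the group of permutation matrices, and let $L=m!$. Object $i$ has a latent label $X_i\in\mathcal P_m$, and the goal is to find the maps $X_{ij}=X_j^TX_i$. For any labeling $z$ and oriented edge $e=(a,b)$, write $z_e=z_b^Tz_a$. The input is a noisy version $Y_e$ of $X_e$ for each edge of a connected simple graph $\mathcal G$. Reversing an edge transposes its map.

For a partition $\pi$ of the objects, the quotient $Q=\mathcal G/\pi$ is the multigraph obtained by contracting the blocks and deleting loops. Suppose the maps inside the blocks are known. Label each block by the label of one representative $i_0$, and put $b_i=X_{i_0}^TX_i$ for its members. Replacing $Y_{ij}$ by $b_jY_{ij}b_i^T$ then gives a synchronization instance on $Q$.

### 2.2 Algorithm

**Patterns.** A *pattern* is a connected loopless multigraph $T$ with at least two distinguished vertices, called roots, such that every edge lies on a path between two distinct roots. We identify $T$ with its edge set. For $A\subseteq T$, let $\kappa(A)$ be the number of components without a root that remain after deleting the edges of $A$. Define

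$$r(A)=|A|-\kappa(A),\qquad w_q(S)=\min_{A\subseteq S}\,q^{|S|+|A|}L^{r(A)}\quad(S\subseteq T).\tag{1}$$

Here $r$ is the rank function of the cographic matroid of $T$ with its roots identified. In particular, it is monotone and subadditive.

If the edges of $A$ carry random maps and the others are correct, then $T$ looks consistent with the true root labels with probability $L^{-r(A)}$. So $w_p(T)$ is roughly $\Pr(T\text{ is correct})^2/\Pr(T\text{ looks consistent})$, the signal-to-noise ratio of one copy of $T$.

**The threshold.** A *placement* $\rho$ maps the roots injectively to vertices of $Q$. A *copy* is an embedding of $T$ in $Q$ that extends $\rho$ and is injective on vertices and edges. Let $N(T,\rho)$ be the number of copies. We call $(T,\rho)$ *$q$-heavy* if $N(T,\rho)\,w_q(T)\ge1$.

Let $q_D(Q)\in(0,1]$ be the least $q$ for which $Q$ has a $q$-heavy pattern with at most $D$ edges. Define

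$$p_D(i,j)=\max_{\pi\text{ separating }i,j}q_D(\mathcal G/\pi),\qquad p_D(\mathcal G)=\max_{i\ne j}p_D(i,j).$$

Written out, with $\pi$ ranging over partitions into at least two blocks,

$$p_D(\mathcal G)=\max_{\pi}\ \min_{\substack{(T,\rho)\text{ in }\mathcal G/\pi\\|T|\le D}}\ \max_{A\subseteq T}\ \big(N(T,\rho)\,L^{r(A)}\big)^{-1/(|T|+|A|)}.\tag{2}$$

Put $K=C_0D^8\ln^2n$ for a large absolute constant $C_0$, and $t=\lceil10D\ln n\rceil$. Algorithm 1 lists the steps, which are explained below.

---

**Algorithm 1** PatternSync

**Input:** $\mathcal G$, the maps $Y_e$, $p$, $D$. Set $Q\leftarrow\mathcal G$.

**while** $Q$ has at least two vertices and $q_D(Q)\le p/K$ **do**

1. Select a pattern $(T,\rho)$.
2. Find a balanced coloring of the edges of $Q$ with $t$ colors.
3. Choose a candidate labeling of the roots that more than $t/2$ colors accept.
4. Merge the roots using this labeling.

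**end while**

**Output:** $X_{ij}$ for all $i,j$ in a common block. If step 2 or 3 is unsuccessful, report failure.

---

**Pattern selection.** Set $(q',L')=(q_D(Q),L)$ if $L\ge10D$, and $(q',L')=(\sqrt L\,q_D(Q),1)$ otherwise. Let $w'$ be the weight (1) with these parameters. Since $w_q(T)\le(q^2L)^{|T|}$ and $q'\le1$, some pattern with at most $D$ edges is heavy for $w'$. Select one with the fewest edges, and write $k=|T|$ and $N=N(T,\rho)$.

**Coloring.** For copies $\phi,\phi'$, let $S(\phi,\phi')$ be the set of edges of $T$ that $\phi$ sends into the image of $\phi'$. Put
$$\beta(\emptyset)=0,\qquad\beta(S)=(16k^3)^{|S|}/w_p(S)\quad(S\ne\emptyset).$$
Given a coloring, let $\nu_c(\phi)=t^k/N$ if all edges of $\phi$ have color $c$, and let $\nu_c(\phi)=0$ otherwise. The coloring is *balanced* if, for every $c$,

$$\Big|\sum_\phi\nu_c(\phi)-1\Big|\le0.1,\qquad\sum_{\phi,\phi'}\nu_c(\phi)\nu_c(\phi')\,\beta(S(\phi,\phi'))\le10^{-4}.\tag{3}$$

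We try up to $t$ uniformly random colorings.

**Decoding.** A *hypothesis* $g$ labels the roots, giving the first root the label $I_m$. It is *right* if it induces the true maps between the roots. For $y\in\mathcal P_m^T$, define

$$\Psi_g(y)=\sum_{z\text{ extending }g}\ \prod_{e\in T}\Big(\mathbf 1[y_e=z_e]-\frac1L\Big)=\sum_{A\subseteq T}(-1)^{|A|}L^{-r(A)}\chi_A(y).\tag{4}$$

Here $\chi_A(y)$ indicates that some labeling $z$ extending $g$ has $z_e=y_e$ for all $e\notin A$. The second equality holds because there are then exactly $L^{\kappa(A)}$ such labelings.

Let $Z_\phi(g)=p^{-k}\Psi_g(Y\circ\phi)$. Color $c$ *accepts* $g$ if $\sum_\phi\nu_c(\phi)Z_\phi(g)\ge0.3$. Each monochromatic copy supplies one *candidate* hypothesis, obtained by composing its input maps along a fixed spanning tree of $T$.

**Time complexity of PatternSync.** We may assume $D\le n^2$. There are $n^{O(D)}$ patterns, placements and copies, and the last sum in (4) has at most $2^D$ terms. The total time is therefore $n^{O(D)}\mathrm{poly}(m)$.

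## 3 Analysis

We first specify the noise and the class of competing estimators, and then state the main result.

### 3.1 Noise Model

We use the model of [1]. The graph is fixed. Independently for each edge,

$$Y_e=\begin{cases}X_e&\text{with probability }p,\\ \text{a uniformly random element of }\mathcal P_m&\text{with probability }1-p.\end{cases}\tag{5}$$

The instance on a quotient follows the same model.

A function $f(Y)$ has *degree at most $D$* if it is a sum of arbitrary functions of at most $D$ input maps each. This class contains all polynomials of degree $D$ in the matrix entries. Examples are the entries of the $D$-th power of any normalized data matrix, and weighted counts of consistent cycles of length at most $D$.

A *query* on $Q$ consists of:

- a vertex set $W$ with $2\le|W|\le D+1$;
- an arbitrary joint law for the labels $X_W$, all other labels being independent and uniform;
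- a target $\tau(X_W)$ with $\mathbb E\tau=0$ and $\mathbb E\tau^2=1$.

Define

$$\mathrm{Corr}_D(Q)=\sup_{\text{queries}}\ \sup_{\deg f\le D}\frac{\mathbb E[\tau f(Y)]}{\sqrt{\mathbb E f(Y)^2}}.$$

***Remark* 1.** Suppose $\mathrm{Corr}_D(\mathcal G/\pi)=o(1)$. Then no degree-$D$ estimator correlates with any map between different blocks, even if it depends arbitrarily on $\mathcal G$ and on the true maps inside the blocks. It cannot even separate two proposed values of such a map. Revealing the blocks ensures that failure is not merely due to two objects being more than $D$ steps apart.

### 3.2 Main Theorem

**Theorem 3.1.** *There are absolute constants $C_0,C_1$ such that the following holds for every connected $\mathcal G$ and all $m\ge2$, $p\in(0,1]$ and $D\ge1$.*

*(a) With probability at least $1-n^{-2}$, PatternSync outputs only correct maps, and it outputs $X_{ij}$ for every pair with*
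$$p\ge C_0D^8\ln^2n\cdot p_D(i,j).$$
*In particular, it recovers all maps if $p\ge C_0D^8\ln^2n\cdot p_D(\mathcal G)$.*

*(b) For every pair $i\ne j$,*
$$1-C_1D^6\,\frac{p_D(i,j)}p\ \le\ \min_{\pi\text{ separating }i,j}\mathrm{Corr}_D(\mathcal G/\pi)^2\ \le\ 128D^3\,\frac p{p_D(i,j)}.$$

**Proof Roadmap.** The proof has three parts. The first says that the copies of a smallest heavy pattern are well spread.

**Proposition 3.1.** *Let $w$ be the weight (1) with any parameters $q\le1$ and $L\ge1$. Let $(T,\rho)$ be heavy in $Q$ with the fewest edges, and let $\phi$ be a uniformly random copy. For every nonempty $S\subseteq T$, the restriction of $\phi$ to $S$ and its endpoints takes any given value with probability at most $w(S)$. If the parameter $L$ is $1$, then $T$ is a path whose roots are its ends.*

**Proof.** Delete $S$ and declare its endpoints to be additional roots. The components $T_1,T_2,\dots$ that contain an edge are smaller patterns, so none of their placements is heavy. The probability in question is therefore at most $w(T)/\prod_iw(T_i)$.

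Take $A_0\subseteq S$ and $A_i\subseteq T_i$. A root-free component of $T_i-A_i$ is also one of $T-A_i$, so $r_T(A_i)\le r_{T_i}(A_i)$. By subadditivity,
$$r_T\Big(\bigcup_{i\ge0}A_i\Big)\le r_T(A_0)+\sum_{i\ge1}r_{T_i}(A_i).$$
Choosing each $A_i$ optimally gives $w(T)\le w(S)\prod_iw(T_i)$, which proves the first claim.

If $L=1$, then $w(S)=q^{2|S|}$. Let $S$ be a path between two roots with no root in its interior. By the first claim it has at least $q^{-2|S|}$ copies. So it is heavy, and $T=S$. ∎

The second part turns spread copies into a decoder.

**Lemma 3.1.** *If $q_D(Q)\le p/K$, then for any fixed labels, steps 1–3 on $Q$ return the right hypothesis with probability at least $1-n^{-3}$. Moreover, for all $p$, $\mathrm{Corr}_D(Q)^2\ge1-C_1D^6q_D(Q)/p$.*

The third part shows that heavy patterns are the only source of low-degree information.

**Lemma 3.2.** $\mathrm{Corr}_D(Q)^2\le128D^3p/q_D(Q)$.

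The lemmas are proved in Appendices A and B. Together they give (b).

For (a), note that the sequence of quotients depends only on $\mathcal G,m,p,D$. Apply Lemma 3.1 to each quotient, formed with the true maps inside the blocks. By a union bound, all of the fewer than $n$ steps succeed with probability at least $1-n^{-2}$. On this event, the actual run agrees with these steps by induction. If $i$ and $j$ end in different blocks, then the final quotient gives $p_D(i,j)\ge q_D(Q)>p/K$. ∎

**Near-optimality of PatternSync.** For constant $D$, the algorithm runs in polynomial time and is within a factor $O(\ln^2n)$ of the degree-$D$ threshold on every graph. For polylogarithmic $D$, it runs in quasi-polynomial time and is within a polylogarithmic factor. Part (b) is unconditional, but it concerns degree-$D$ estimators. Reading it as a lower bound on running time relies on the usual low-degree heuristic [10].

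**Computing the threshold.** Although (2) ranges over all partitions, a greedy procedure approximates it in time $n^{O(D)}$. The proof is in Appendix C.

**Proposition 3.2.** *Fix $q\in(0,1]$. Starting from $\mathcal G$, repeatedly merge the roots of a $q$-heavy pattern with the fewest edges, as long as one with at most $D$ edges exists. If $i$ and $j$ end in different blocks, then $p_D(i,j)>q$. Otherwise, $p_D(i,j)<128D^3q$.*

## 4 Examples

We now evaluate the threshold. Section 4.1 bounds it on all graphs, and Section 4.2 shows that both bounds are attained. Write $s(x)=\min\{1,\ln x/\ln L\}$. Interpolating between the choices $A=\emptyset$ and $A=T$ in (1) gives, for $x\ge1$,

$$w_q(T)\le q^{(1+s(x))|T|}\,x^{r(T)}.\tag{6}$$

Note that $T$ has $|T|-r(T)$ non-root vertices.

### 4.1 Bounds from Degree and Connectivity

**Proposition 4.1.** *If $\mathcal G$ has maximum degree $d$ and edge connectivity $\lambda$, then*
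$$d^{-1/(1+s(d))}\ \le\ p_D(\mathcal G)\ \le\ \big(2Dn^{1/D}/\lambda\big)^{1/(1+s(n))}.$$

**Proof.** In $\mathcal G$ itself, $N(T,\rho)\le d^{|T|-r(T)}$. By (6), no pattern is heavy when $dq^{1+s(d)}<1$. This gives the lower bound.

Let $q$ be the claimed upper bound, and assume $q<1$. Every quotient $Q$ with at least two vertices has minimum degree at least $\lambda$. We find a heavy pattern in $Q$.

*Case $L\le n$.* We use $w_q(T)\ge q^{2|T|}$. If two vertices are joined by at least $q^{-2}$ edges, then a single edge is heavy. Otherwise, grow a path with $D$ edges from a fixed vertex. At each step, at most $Dq^{-2}\le\lambda/2$ edges lead to used vertices. Some endpoint is thus reached by at least $(\lambda/2)^D/n\ge q^{-2D}$ paths, and this placement is heavy.

*Case $L>n$.* Let $h=\lceil D\ln(1/q)/\ln L\rceil$. Then $qL^{h/D}\ge1$ and $n^{h/D}\le\lambda q/(2D)<n$, so $1\le h<D$.

We use the balanced trees of Bukh and Conlon [19]; similar caterpillars appear in [20]. Take a path $v_1,\dots,v_a$ with $a=D-h$. Attach $\lfloor ih/a\rfloor-\lfloor(i-1)h/a\rfloor$ leaves to $v_i$, and one more leaf to $v_1$. With its $h+1$ leaves as roots, this is a pattern $T$ with $D$ edges.

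Every interval $U$ of the $v_i$ meets at least $D|U|/a$ edges, and hence so does every subset $U$. Let $U$ be the union of the root-free components of $T-A$. These contain $|U|-\kappa(A)$ edges, so
$$|A|\ge D|U|/a-|U|+\kappa(A)\ge D\kappa(A)/a.$$
Therefore $r(A)\ge h|A|/D$, and $w_q(T)=q^D$.

A single edge has weight $q$, so we may assume all multiplicities are below $1/q$. Since $D/q\le\lambda/2$, growing $T$ from one leaf gives at least $(\lambda/2)^D$ embeddings. Some placement of the other $h$ leaves has at least $(\lambda/2)^Dn^{-h}\ge q^{-D}$ copies. ∎

Consequently, for any fixed $\epsilon>0$ and large $n$, polynomial time suffices on every graph once
$$p\ge n^\epsilon\,\lambda^{-\max\{1/2,\ \ln L/\ln(nL)\}}.$$
No spectral gap or regularity is needed.

### 4.2 Local Graphs versus Random Graphs

**Local graphs.** Suppose $\mathcal G$ has maximum degree $d$ and every edge lies in a clique on $d'$ vertices. An example is a ring in which each object is joined to its $d$ nearest neighbors, with $d'=d/2+1$. Every nontrivial partition splits one of these cliques, so $p_D(\mathcal G)\le p_D(K_{d'})$. When $d'=\Omega(d)$, applying Proposition 4.1 to $K_{d'}$ shows that its lower bound is attained up to a factor $O(Dd^{1/D})$.

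**Random graphs.** These attain the upper bound.

**Proposition 4.2.** *Fix $\epsilon>0$. Let $d\ge n^\epsilon$, $D\le n^{\epsilon/8}$ and $\mathcal G\sim G(n,d/n)$. With high probability, $q_D(\mathcal G)>q:=(n^\epsilon d)^{-1/(1+s(n))}$.*

**Proof.** Suppose a smallest $q$-heavy pattern $T$ has $k\le D$ edges and $N$ copies. Let $\ell=\lceil4/\epsilon\rceil$. By Proposition 3.1, two random copies share an edge with probability at most $2k^2q=o(1)$. So at least $N^\ell/2$ of the $\ell$-tuples of copies are edge-disjoint.

The union $U$ of such a tuple is a pattern with $\ell k$ edges. Identifying vertices cannot increase $\kappa$, so $w_q(U)\ge w_q(T)^\ell\ge N^{-\ell}$. Each $U$ arises from at most $(2\ell k)^{\ell k}$ tuples. Hence the total weight of the rooted subgraphs of $\mathcal G$ that are patterns with $\ell k$ edges and at most $k+1$ roots is at least $\frac12(2\ell k)^{-\ell k}$.

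By (6) with $x=n$, the expectation of this total is at most $n^{k+1}(2\ell k)^{2\ell k}n^{-\epsilon\ell k}$. Markov's inequality bounds the probability by $2\big((2\ell D)^3n^{-\epsilon/2}\big)^{\ell k}$. The sum over $k$ is $o(1)$. ∎

These random graphs have $\lambda\ge d/2$ with high probability. For $d\ge n^\epsilon$ and $1/\epsilon\le D\le n^{\epsilon/8}$, we obtain the following thresholds up to factors $n^{O(\epsilon)}$.

| Number of permutations | Ring of degree $d$ | Random graph of degree $d$ |
|---|---|---|
| $L\le d$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $d<L\le n$ | $d^{-\ln L/\ln(dL)}$ | $d^{-1/2}$ |
| $L>n$ | $d^{-\ln L/\ln(dL)}$ | $d^{-\ln L/\ln(nL)}$ |

For example, if $d=\sqrt n$ and $L=n^{1+o(1)}$, the ring has threshold $d^{-2/3}$ and the random graph has threshold $d^{-1/2}$. The last row applies as soon as $m$ exceeds about $\ln n/\ln\ln n$.

## 5 Conclusions

One formula determines which maps can be recovered with a given computational budget on a fixed observation graph, with optimality measured against low-degree estimators. The proofs use only the group structure of $\mathcal P_m$, so they apply to every finite group.

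PatternSync needs to know $p$, and it is far slower than NormSpecSync. A practical version would be valuable. It also remains open whether constant $D$ comes within a factor $n^\epsilon$ of polylogarithmic $D$ on every graph, as it does in the examples above.

## A Proof of Lemma 3.1

We may assume $q'\le p$, since otherwise the first claim does not apply and the second is trivial. Let $(T,\rho)$ be the selected pattern. By Proposition 3.1, either $L\ge10D$ or $T$ is a path rooted at its ends. The labels $X$ are fixed in A.1–A.3.

### A.1 Moments of One Copy

**Lemma A.1.** *The mean $\mathbb EZ_\phi(g)$ depends only on $g$ and the labels of the roots. It is at least $0.5$ if $g$ is right, and at most $0.11$ otherwise. For every $g$ and every nonempty $S\subseteq T$,*
$$\mathbb E\Big[\mathbb E\big[Z_\phi(g)\mid Y_{\phi(S)}\big]^2\Big]\le\beta(S).$$

**Proof.** Identify $T$ with its image.

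*Cancellation.* We apply Whitney's broken-circuit argument [21] to (4). Suppose $e\notin A$ and $r(A\cup e)=r(A)$. Then $e$ is a bridge of $T-A$ with a root-free side. Left-multiplying the labels on that side satisfies $e$ without affecting the other edges of $T-A$. So $\chi_{A\cup e}=\chi_A$.

Order the edges. Given $A$, toggle the smallest $e$ that lies in the matroid closure of $\{e'\in A:e'<e\}$, if there is one. This is an involution that cancels terms in pairs. The surviving sets are independent, meaning $r(A)=|A|$. The empty set survives, because every edge lies on a path between roots and so has rank one. Thus

$$|\Psi_g-\chi_\emptyset|\le\sum_{A\ne\emptyset\text{ independent}}L^{-|A|}\chi_A.\tag{7}$$

Let $\Lambda=\sum_{A\text{ independent}}L^{-|A|}$. If $L\ge10D$, then $\Lambda\le e^{0.1}<1.11$. For a path, $\Lambda=1+k/L$. In both cases $|\Psi_g|\le\Lambda\le2k$.

*Mean.* By (5), $\mathbb E(\mathbf 1[Y_e=z_e]-1/L)=p(\mathbf 1[X_e=z_e]-1/L)$. Hence

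$$\mathbb E[Z_\phi(g)\mid Y_S]=p^{-|S|}\,\Psi_g(Y_S,X_{T\setminus S}).\tag{8}$$

Take $S=\emptyset$. For $e=(a,b)$, the equation $X_e=z_e$ is equivalent to $z_aX_a^T=z_bX_b^T$. Changing variables to $z_aX_a^T$ shows that only the root labels matter. For a path, the mean is an entry of the projection $I_L-\mathbf 1\mathbf 1^T/L$, namely $\mathbf 1[g\text{ is right}]-1/L$. If $L\ge10D$, use (7) and $\chi_\emptyset(X)=\mathbf 1[g\text{ is right}]$.

*Second moment.* Let $y=(Y_S,X_{T\setminus S})$, and condition on the set $O\subseteq S$ of corrupted edges. At most $L^{\kappa(A\cup O)}$ extensions of $g$ satisfy all edges outside $A\cup O$. Each of them satisfies $O\setminus A$ with probability $L^{-|O\setminus A|}$. When $\chi_A=1$, exactly $L^{\kappa(A)}$ extensions satisfy all edges outside $A$. Therefore
$$L^{-r(A)}\,\mathbb E[\chi_A(y)\mid O]\le L^{-r(A\cup O)}.$$

An independent $A$ splits into a basis of $A$ modulo $O$, which has size $r(A\cup O)-r(O)$, and at most $r(O)\le|S|$ further edges. So
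$$\sum_{A\text{ independent}}L^{-r(A\cup O)}\le(2k)^{|S|}\Lambda L^{-r(O)}.$$
Using $\Psi_g^2\le\Lambda|\Psi_g|$ and (7),
$$\mathbb E\Psi_g(y)^2\le\Lambda^2(2k)^{|S|}\sum_{O\subseteq S}p^{|S|-|O|}L^{-r(O)}\le4k^2(4k)^{|S|}\frac{p^{2|S|}}{w_p(S)}.$$
The claim follows from (8). ∎

### A.2 Overlaps between Copies

Two copies are conditionally independent given the inputs on their shared edges. By Lemma A.1, the covariance of $Z_\phi(g)$ and $Z_{\phi'}(g)$ is at most $\frac12[\beta(S(\phi,\phi'))+\beta(S(\phi',\phi))]$. Thus, for any nonnegative weights $\nu$ and any $g$,

$$\mathrm{Var}\sum_\phi\nu(\phi)Z_\phi(g)\le\sum_{\phi,\phi'}\nu(\phi)\nu(\phi')\,\beta(S(\phi,\phi')).\tag{9}$$

Let $\phi,\phi'$ be independent uniform copies. There are at most $(2k)^{|S|}$ ways to map $S$ into the image of $\phi'$. By Proposition 3.1, each has probability at most $w'(S)\le(q'/p)^{|S|}w_p(S)$. For $u\ge1$, it follows that

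$$\eta(u):=\mathbb E\big[u^{|S(\phi,\phi')|}\beta(S(\phi,\phi'))\big]\le\sum_{S\ne\emptyset}\Big(\frac{32k^4uq'}p\Big)^{|S|}\le\exp\Big(\frac{32D^5uq'}p\Big)-1.\tag{10}$$

Recall that $q'\le\sqrt{10D}\,q_D(Q)$.

### A.3 Decoding

Suppose $q_D(Q)\le p/K$. For large $C_0$, (10) gives $\eta(t)\le10^{-5}/t$.

Under a random coloring, $\sum_\phi\nu_c(\phi)$ has mean $1$ and variance at most $\eta(t)$. The second sum in (3) has mean $\eta(t)$. By the inequalities of Chebyshev and Markov, a coloring is unbalanced with probability at most $0.101$. All $t$ attempts fail with probability at most $7^{-t}$.

Fix a balanced coloring. Different colors use independent inputs. For any fixed $g$, the score of a color has variance at most $10^{-4}$, by (3) and (9). Its mean is at least $0.45$ if $g$ is right, and at most $0.121$ otherwise. So the color judges $g$ incorrectly with probability at most $1/200$. There are three remaining ways to fail.

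- *The right hypothesis lacks a majority.* This has probability at most $2^t200^{-t/2}\le7^{-t}$.
- *The right hypothesis is not a candidate.* The variable $\sum_\phi\nu_c(\phi)p^{-k}\mathbf 1[\phi\text{ is uncorrupted}]$ has mean at least $0.9$. Its variance is at most $10^{-4}$, because $\beta(S)\ge p^{-|S|}$ for $S\neq\emptyset$. So the probability that no color contains an uncorrupted copy is at most $7^{-t}$.
- *A wrong candidate gets a majority.* A candidate depends on a single color. Conditioning on the inputs of that color bounds its probability by $2^t200^{1-t/2}\le200\cdot7^{-t}$. There are at most $n^{2D}$ candidates.

The total failure probability is at most $203\,n^{2D}7^{-t}\le n^{-3}$.

### A.4 Correlation

Let $W$ be the placed roots. Give them one of two distinct hypotheses $g,g'$ as labels, with equal probability, and let $\tau=\pm1$ record the choice. The function $f=N^{-1}\sum_\phi Z_\phi(g)$ has degree at most $D$. Its two conditional means differ by at least $0.39$, and its conditional variances are at most $\eta(1)$. So $f-\mathbb Ef$ has squared correlation at least $1-27\eta(1)$ with $\tau$. The second claim now follows from (10). ∎

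## B Proof of Lemma 3.2

Put $\theta=32D^3p/q_D(Q)$. We may assume $\theta\le1/4$, and in particular $p\le1/2$. Fix a query $(W_0,\tau)$. We construct a random variable $Z$ with $\mathbb EZ^2\le4\theta$ such that $\mathbb E[Zf(Y)]=\mathbb E[\tau f(Y)]$ whenever $\deg f\le D$. The lemma then follows from the Cauchy–Schwarz inequality.

### B.1 Counting Extensions

For a vertex set $W$, let $\mathcal C(W)$ consist of the nonempty edge sets $C$ in which every edge lies on a path of $C$ between two distinct vertices of $W$. Define $w_p(C)$ by (1), with the vertices in $W$ as roots. The components of $C$ are patterns, and their weights multiply.

**Lemma B.1.** *If $|W|\le2D+1$ and $\theta\le1/4$, then*
$$\sum_{C\in\mathcal C(W),\ |C|\le D}(2D)^{|C|}w_p(C)\le2\theta.$$

**Proof.** A pattern with $k$ edges and a placement in $W$ is specified by listing $2k$ endpoints from $W\sqcup\{1,\dots,k\}$. There are at most $(4D)^{2k}$ such lists. By the definition of $q_D$, each satisfies $N(T,\rho)w_p(T)\le(p/q_D(Q))^k$. So the connected sets $C$ contribute at most $\sum_{k\ge1}\theta^k$. All sets together contribute at most $e^{\theta/(1-\theta)}-1\le2\theta$. ∎

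### B.2 States

Inner products and norms of functions of $y=(y_e)$ refer to the uniform measure. For a random variable $Z$, define $\widehat Z(y)$ by requiring $\mathbb E[Zf(Y)]=\langle\widehat Z,f\rangle$ for all $f$. Let $B_e$ indicate the first case of (5), and put
$$\zeta_e=p\,(L\mathbf 1[y_e=X_e]-1),\qquad\zeta_J=\prod_{e\in J}\zeta_e.$$

A *state* $\mathfrak s=(W,A,F,\sigma)$ consists of a vertex set $W\supseteq W_0$, disjoint edge sets $A,F$ with all endpoints in $W$, and a function $\sigma(y_A,X_W)$ with mean zero in each coordinate of $y_A$. Define

$$Z_{\mathfrak s}=\sigma(Y_A,X_W)\prod_{e\in A}\frac{1-B_e}{1-p}\prod_{e\in F}\frac{B_e-p}{1-p},\qquad M_{\mathfrak s}=\mathbb E_X[\sigma\zeta_F].$$

Given $X$, the input $Y_e$ has density $1+\zeta_e$. Weighting by $(1-B_e)/(1-p)$ changes this density to $1$, and weighting by $(B_e-p)/(1-p)$ changes it to $\zeta_e$. Hence

$$\widehat Z_{\mathfrak s}=\mathbb E_X\Big[\sigma\zeta_F\prod_{e\notin A\cup F}(1+\zeta_e)\Big],\qquad\mathbb EZ_{\mathfrak s}^2=\frac{p^{|F|}\,\mathbb E_X\|\sigma\|^2}{(1-p)^{|A|+|F|}}.\tag{11}$$

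States with different pairs $(A,F)$ give orthogonal variables. Indeed, if $e\in A\setminus A'$, the product of the two variables vanishes unless $B_e=0$, and then averaging over the uniform $Y_e$ gives zero. If $A=A'$ and $e\in F\setminus F'$, averaging over $B_e$ gives zero.

### B.3 Children of a State

Let $C\in\mathcal C(W)$ be disjoint from $A\cup F$. Fix a set $A_C\subseteq C$ attaining the minimum in $w_p(C)$, and put
$$\sigma_C=\mathbb E\big[\zeta_{A_C}\ \big|\ X_W,\ (X_e)_{e\in C\setminus A_C}\big].$$
The corresponding *child* of $\mathfrak s$ is
$$\mathfrak s+C=\big(W\cup V(C),\ A\cup A_C,\ F\cup(C\setminus A_C),\ \sigma\sigma_C\big).$$
By the tower property, $M_{\mathfrak s+C}=\mathbb E_X[\sigma\zeta_F\zeta_C]$.

Under the conditioning that defines $\sigma_C$, the labels on $C$ are determined up to an independent uniform left multiplication on each root-free component of $C-A_C$. Different multipliers give different values of $(X_e)_{e\in A_C}$, since every component of $C$ contains a root. This vector is thus uniform on $L^{\kappa(A_C)}$ values, so its density has squared norm $L^{r(A_C)}$. The function $p^{-|A_C|}\sigma_C$ is obtained by centering that density in each coordinate, which is an orthogonal projection. Therefore, for every $X$,

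$$p^{|C\setminus A_C|}\,\|\sigma_C\|^2\le p^{|C|+|A_C|}L^{r(A_C)}=w_p(C).\tag{12}$$

Call an edge set *$W$-separated* if none of its components contains two vertices of $W$. Put
$$\Phi_{\mathfrak s}=M_{\mathfrak s}\sum_{J\ W\text{-separated}}\mathbb E_X\zeta_J.$$

**Lemma B.2.** $\widehat Z_{\mathfrak s}=\Phi_{\mathfrak s}+\sum_C\Phi_{\mathfrak s+C}$, *where the sum is over all children.*

**Proof.** Expand the product in (11) as a sum over edge sets $J$ disjoint from $A\cup F$. Let $C$ consist of the edges of $J$ that lie on a path of $J$ between distinct vertices of $W$.

Add an auxiliary clique on $W$. Then $C$ is the part of $J$ in the biconnected component that contains this clique. No path outside a biconnected component joins two of its vertices, so $J'=J\setminus C$ is $(W\cup V(C))$-separated. Conversely, suppose $C$ is empty or defines a child, and $J'$ is $(W\cup V(C))$-separated. Then $J'$ is disjoint from $A\cup F\cup C$, and adding it to $C$ creates no new path between vertices of $W$. So $J\mapsto(C,J')$ is a bijection onto such pairs.

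Each component of $J'$ has at most one vertex in $W\cup V(C)$, and its other labels are independent and uniform. The maps $(X_e)_{e\in J'}$ are therefore independent of $X_{W\cup V(C)}$. Thus
$$\mathbb E_X[\sigma\zeta_F\zeta_J]=\mathbb E_X[\sigma\zeta_F\zeta_C]\cdot\mathbb E_X\zeta_{J'}.$$
Summing over $C$ and $J'$ proves the identity. ∎

### B.4 The Certificate

Start from $\mathfrak s_0=(W_0,\emptyset,\emptyset,\tau)$. Here $Z_{\mathfrak s_0}=\tau$, and $\Phi_{\mathfrak s_0}=0$ because $\mathbb E\tau=0$. Descendants of $\mathfrak s_0$ are indexed by sequences $(C_1,\dots,C_j)$ with $j\ge1$. Write $H=A\cup F=\bigcup_iC_i$, and set
$$Z=\sum_{\text{descendants with }|H|\le D}(-1)^{j-1}Z_{\mathfrak s}.$$

By Lemma B.2, $\widehat\tau-\widehat Z$ telescopes to a signed sum of terms $\Phi_{\mathfrak s}$ with $|H|>D$. A $W$-separated set contains no edge of $H$, so each such term has mean zero in each of more than $D$ coordinates. It is therefore orthogonal to every function of degree at most $D$. This proves $\mathbb E[Zf]=\mathbb E[\tau f]$.

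By (11) and (12), $\mathbb EZ_{\mathfrak s}^2\le2^{|H|}\prod_iw_p(C_i)$. At most $D^{|H|}$ sequences have a given union $H$, and sequences with different unions give orthogonal variables. Every state in the sum has $|W|\le|W_0|+|H|\le2D+1$. The Cauchy–Schwarz inequality and Lemma B.1 now give
$$\mathbb EZ^2\le\sum_{j\ge1}\ \sum_{(C_1,\dots,C_j)}\ \prod_{i=1}^j(2D)^{|C_i|}w_p(C_i)\le\sum_{j\ge1}(2\theta)^j\le4\theta.\qquad∎$$

## C Proof of Proposition 3.2

The final quotient has no $q$-heavy pattern with at most $D$ edges, which gives the first claim.

For the second, let $Q^*=\mathcal G/\pi^*$ satisfy $q_D(Q^*)\ge128D^3q$. It suffices to show that the current partition always refines $\pi^*$. Consider a first step that would violate this, using a pattern $T$. Its roots map to a set $W$ of at least two vertices of $Q^*$.

Project a uniformly random copy $\phi$ to $Q^*$. Let $C(\phi)\in\mathcal C(W)$ consist of the edges of the projection that lie on its paths between distinct vertices of $W$. This set is nonempty because $T$ is connected. Let $S\subseteq T$ be its preimage.

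As in Lemma B.2, the rest of the projection is $V(C(\phi))$-separated. So for $A\subseteq S$, distinct root-free components of $C(\phi)-A$ give distinct root-free components of $T-A$. Hence $w_q(S)\le w_q(C(\phi))$.

At most $(2D)^{|C|}$ partial embeddings of $T$ have a given edge set $C$ as their image. By Proposition 3.1,
$$\Pr(C(\phi)=C)\le(2D)^{|C|}w_q(C).$$
By Lemma B.1, applied to $Q^*$ with $q$ in place of $p$, these probabilities sum to at most $1/2$. This is a contradiction. ∎
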